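# How large must the static stage of PICS be? Sharp worst-case thresholds for Gaussian non-linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PICS algorithm of Ghosh, Khamaru and Dasgupta spends $m$ of its $n$ trials on a static design. It draws each later design point from the locally D-optimal design at the current maximum likelihood estimate. Its efficiency theory assumes that this estimate is consistent, and the condition $m/\log n\to\infty$ is offered in support. We determine how far this condition can be relaxed for smooth Gaussian regression with compact parameter and experiment spaces, an interior true parameter and an identifying static design.

For almost every parameter, any $m\to\infty$ with $m=o(n)$ suffices. At every parameter near which the optimal design is saturated and varies smoothly, $m\ge(1+\delta)K^{-1}\log\log\log n$ suffices, where $K$ is an explicit Kullback–Leibler number. We construct an infinitely differentiable model in which this rate and constant are exact: below the threshold, the estimate is far from the truth with probability tending to one. At one parameter of this model, every fixed $m$ gives consistency with probability zero. The worst-case threshold is $K^{-1}\log\log n$ for smoothly varying designs with finite support, and is logarithmic for unrestricted optimal designs.

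## 1. Introduction

In a non-linear model, the best design depends on the parameter that the experiment is meant to estimate. A standard response is to begin with a static design and then let the current estimate choose the remaining points (Chaudhuri and Mykland, 1993). Ghosh, Khamaru and Dasgupta (2024), henceforth GKD, proposed a fast version called PICS, in which the estimate is substituted into a closed-form optimal design. They proved asymptotic efficiency under their condition (A.4), which assumes that the maximum likelihood estimator (MLE) is strongly consistent.

This assumption matters because a locally optimal design need not identify the parameter globally (see Pázman and Pronzato, 2014). Consider locating a peak with mean response $\exp\{-(x-\theta)^2/2\}$. It is locally optimal to observe at $x=\theta+1$, but there the parameters $\theta$ and $\theta+2$ have the same mean. The evidence against such a competitor may come almost entirely from the static stage, and it must outweigh all later random fluctuations of the likelihood.

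Static trials are generally inefficient, so one wants to know how few are enough. Remark 1 of GKD gives $m/\log n\to\infty$ for generalized linear models and refers to Lai (1994) for a similar condition in non-linear regression. We find the following worst-case thresholds for smooth Gaussian regression, under the conditions of Section 6.1. The constant $K$ is defined in Section 2.

| Parameter | Optimal design near the parameter | Threshold for $m$ |
|---|---|---|
| almost every | arbitrary | $m\to\infty$ |
| every | smooth and saturated | $K^{-1}\log\log\log n$ |
| every | smooth, with finite support | $K^{-1}\log\log n$ |
| every | arbitrary | $m/\log n\to\infty$ suffices; $c\log n$ can fail |

The second row is the main result, since closed-form optimal designs are often saturated. Its lower bound also applies to the Chaudhuri–Mykland algorithm.

Section 2 fixes the notation and presents the examples, and Section 3 reviews earlier guarantees. The theorems are stated in Section 4 and discussed in Section 5. The regularity conditions and all proofs are in the Appendix.

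## 2. Background, notation, problem set up and examples

The observations follow the model
$$Y_i=g(\theta,X_i)+\epsilon_i,\qquad \theta\in\Theta\subset\mathbb R^d,\quad X_i\in\Omega\subset\mathbb R^p, \tag{1}$$
with independent standard normal errors. Another error variance only rescales $g$, and the MLE does not require it to be known.

Put $f=\nabla_tg$, $\mathbf I(t,x)=f(t,x)f(t,x)^{\mathsf T}$ and $\mathbf I(t,\xi)=\int\mathbf I(t,x)\,\xi(dx)$. Let $\xi^*(t)$ be a measurable choice of a design maximizing $\det\mathbf I(t,\xi)$, and let $\mathbf I^*=\mathbf I(\theta,\xi^*(\theta))$. A design is *saturated* if it has $d$ support points.

PICS draws $X_1,\dots,X_m$ independently from a static design $\xi_0$. For $i>m$ it draws $X_i$ from $\xi^*(\hat\theta_{i-1})$. Here $\hat\theta_i$ is any measurable global maximizer over $\Theta$ of the likelihood of the first $i$ observations. We write $P_{\theta,m}$ for the law of the infinite run.

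**Definition 1.** A *static size* is an integer sequence with $m_n\to\infty$ and $m_n/n\to0$. It is *adequate at $\theta$* if, under $P_{\theta,m_n}$,
$$\frac1n\sum_{i\le n}\mathbf I(\theta,X_i)\xrightarrow{p}\mathbf I^*,\qquad \sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,\mathbf I^{*-1}). \tag{2}$$

These are the main conclusions of Theorems 1 and 2 of GKD. Now set
$$\Delta_t(x)=g(t,x)-g(\theta,x),\qquad D(\theta,t)=\tfrac12\int\Delta_t^2\,d\xi_0 .$$
Thus $D$ is the Kullback–Leibler information of one static trial. Call $t\ne\theta$ an *alias* of $\theta$ if $\int\Delta_t^2\,d\xi^*(\theta)=0$, and define
$$K(\theta)=\inf\{D(\theta,t):t\in\Theta\text{ is an alias of }\theta\},\qquad \inf\emptyset=\infty .$$
Under our conditions $\mathbf I^*$ is nonsingular, so aliases are bounded away from $\theta$ and $K(\theta)>0$. We write $L_1(n)=\log n$, $L_2(n)=\log\log n$ and $L_3(n)=\log\log\log n$.

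**Example 1 (Peak location).** In the peak model of Section 1, let $\Theta$ and $\Omega\supset\Theta+1$ be compact intervals and let $\xi_0$ be uniform. The design $\xi^*(t)=\delta_{t+1}$ is smooth and saturated, and $K(\theta)=D(\theta,\theta+2)$ whenever $\theta+2\in\Theta$.

**Example 2 (Three extremal models).** Let $\Theta=[-10,50]$ and $\Omega=\Theta\times\mathcal Z$, and write design points as $(x,z)$. Let $\nu$ be the uniform distribution on $\mathcal Z$. The models differ only in $\mathcal Z$ and in a function $\omega$.

| | $\mathcal Z$ | $\omega(s,x,z)$ |
|---|---|---|
| Model 1 | $[0,2\pi]$ | $s^7\cos(z/s)$ |
| Model 2 | $\{-1,1\}$ | $sz$ |
| Model 3 | $\{0\}$ | $sx$ |

Choose two $C^\infty$ functions $\chi,\psi$ with values in $[0,1]$. The function $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[10,\infty)$, with $0\le\chi'\le1/4$. The function $\psi$ is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. With $s=t-40$ and a sufficiently small $\kappa\in(0,1/6]$, put
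$$\begin{aligned}
g_0&=\{1-\chi(t-10)\}\tanh(t-x)+\chi(t-10)\{-\tanh x+\kappa e^{-1/s^4}+\kappa\,\omega(s,x,z)\},\\
g_1&=-\chi(t-10)+\chi(t-20)\{1+\tanh(t-x)\},\\
g&=\psi(x)g_0+\psi(x-40)g_1+\{1-\psi(x)-\psi(x-40)\}\tanh(t-x).
\end{aligned}\tag{3}$$
Values at $s=0$ are defined by continuity. The function $g$ is $C^3$ in Model 1 and $C^\infty$ in Models 2 and 3.

We check in Section 6.5 that $\xi^*(t)=\delta_t\otimes\nu$ is locally D-optimal for every $t$, with information $1$. This is the closed form that PICS uses. In Model 3 it is the unique optimal design. In each model the only alias of $0$ is $40$.

## 3. Earlier guarantees for the two-stage approach

The logarithmic rate comes from the theory of general adaptive designs (Lai and Wei, 1982; Lai, 1994). Lai and Wei also showed that it cannot be weakened for linear least squares with arbitrary adaptive regressors. On a finite experiment space, Pronzato (2009) gave a sufficient condition in which the information separating parameters grows faster than $\log\log n$. That setting excludes support points which move continuously with the estimate.

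Other results exclude aliases by assumption. Pronzato (2010) and Freise, Gaffke and Schwabe (2019, 2023) prove consistency with a fixed initial design when every $d$ distinct design points identify the parameter. The last paper also treats generalized linear models, and its algorithm is close to the balanced version of PICS. Christensen, Stoltenberg and Hjort (2023) obtain asymptotic normality under weak smoothness, but require a concave log-likelihood. These structural assumptions fail already in Example 1.

Two ideas used below are borrowed. Averaging over a prior to obtain a statement for almost every parameter is the Bayesian embedding of Sternby (1977); Hu (1998) applied it to Bayes estimators in non-linear design. That a plug-in rule can settle on a false parameter with positive probability is known from adaptive control (Borkar and Varaiya, 1979; Lai and Robbins, 1982). In particular, the dynamics produced by $g_1$ are a non-linear relative of the example of Lai and Wei. To our knowledge, the triple logarithm, the exact constants and the failure with probability one are new.

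## 4. The size of the static stage: guarantees and lower bounds

The conditions are stated in Section 6.1. In brief, (B.1) asks for compactness and a $C^3$ mean function, and (B.2) asks that $\xi_0$ identify the parameter. Condition (B.3) asks that near $\theta$ the design $\xi^*(t)$ have $k$ smoothly varying support points and weights.

### 4.1 Theoretical guarantees

**Theorem 1 (Almost every parameter).** Assume (B.1) and (B.2). For Lebesgue-almost every interior point $\theta$ of $\Theta$, all static sizes are adequate at $\theta$, and $P_{\theta,m}(\hat\theta_n\to\theta)\to1$ as $m\to\infty$.

**Theorem 2 (Every parameter).** Assume (B.1) and (B.2), and let $\theta$ be an interior point of $\Theta$. A static size is adequate at $\theta$ in each of the following cases:

(i) $L_1(n)/m_n\to0$;

(ii) (B.3) holds and $\limsup L_2(n)/m_n<K(\theta)$;

(iii) (B.3) holds with $k=d$ and $\limsup L_3(n)/m_n<K(\theta)$.

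Case (i) is the familiar logarithmic condition and is included for comparison. The proofs are in Sections 6.3 and 6.4.

### 4.2 Lower bounds

**Theorem 3 (Sharpness).** Consider Model $j\in\{1,2,3\}$ of Example 2, with any $\xi_0$ satisfying (B.2), for instance the uniform design. Let $K=K(0)=D(0,40)$. Put $A_1=2^{12}/\kappa$ and $A_2=A_3=1$.

(a) If $m_n\to\infty$ and $\liminf L_j(n)/m_n>A_jK$, then
$$P_{0,m_n}\big(|\hat\theta_n-40|\le1\big)\to1 .$$

(b) With $P_{0,m}$-probability tending to one as $m\to\infty$, the sequence $\hat\theta_n$ converges to a point of $[39,41]$, and
$$\frac1n\sum_{i\le n}\mathbf I(0,X_i)\to0,\qquad \frac1n\sum_{i\le n}\mathbf I(\hat\theta_n,X_i)\to1=\mathbf I^*.$$

(c) In Model 3, $P_{0,m}(\hat\theta_n\to0)=0$ for every $m\ge1$.

(d) For all sufficiently large $m$ and every $\theta\in[-10,10]$, we have $P_{\theta,m}(\hat\theta_n\to\theta)<1$.

The proof is in Section 6.5.

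**Remark 1.** Part (a) shows that the rates and constants in Theorem 2(ii) and (iii) cannot be improved, and that $\log n$ in (i) cannot be replaced by a smaller order. Part (d) shows that a large fixed $m$ does not give consistency almost everywhere.

**Remark 2.** The triple logarithm has the following informal explanation. Under a saturated design, parameters near $\theta$ can fit all $d$ sample means at the support points, so an alias gains nothing from these means. However, PICS misses the support points by about $i^{-1/2}$ at step $i$. It therefore collects information of order $\sum_{i\le n}1/i\sim\log n$ about the *slopes* of the response there. Parameters near an alias can fit the noise in these slopes. By the law of the iterated logarithm on the time scale $\log n$, their largest gain in log-likelihood is about $\log\log\log n$. The static stage has charged them only $Km$.

**Remark 3.** In Model 3, maximizing the Chaudhuri–Mykland criterion also gives $x=\hat\theta_{i-1}$. The conclusions for that model therefore hold for their algorithm, also known as the adaptive Wynn algorithm, when it is run with the global MLE.

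**Remark 4.** The three models satisfy conditions (A.1)–(A.3) and (A.5)–(A.7) of GKD. The first assertion of their Theorem 1 is stated under (A.1)–(A.3), although its proof also uses (A.4). Part (b) shows that this use cannot be avoided. It also shows that the estimated efficiency plotted in their simulations can tend to $100\%$ while the true efficiency tends to zero.

## 5. Concluding remarks and discussion

For smooth closed-form designs with finite support, the logarithmic requirement on the static stage can be lowered by one iteration of the logarithm, or by two in the saturated case, and no further. These are worst-case statements. The extremal models are constructed for the purpose, and by Theorem 1 the parameters that need any rate form a null set. Such parameters still constrain every guarantee that is meant to hold uniformly.

The thresholds concern PICS as defined, with a global MLE at each step. If later maximizations are restricted to the ball of radius $m^{-1/4}$ about $\hat\theta_m$, then under (B.1) and (B.2) all static sizes are adequate at every interior parameter. This is shown at the end of Section 6.2. The price is that a poor initial estimate can never be corrected.

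We have not determined the best constant in the logarithmic case, and we have not treated non-Gaussian responses. In Models 1 and 2, unlike Model 3, the closed-form design is one of several optimal designs.

## 6. Appendix

### 6.1 Regularity conditions

**(B.1)** The sets $\Theta$ and $\Omega$ are compact, and $g$ is the restriction of a $C^3$ function on $\mathbb R^d\times\mathbb R^p$.

**(B.2)** $D(\theta,t)>0$ for all distinct $\theta,t\in\Theta$, and $\mathbf I(t,\xi_0)$ is nonsingular for all $t\in\Theta$.

**(B.3)** For $t$ near $\theta$, we have $\xi^*(t)=\sum_{j=1}^kw_j(t)\delta_{x_j(t)}$, where the $w_j$ are positive and Lipschitz and the $x_j$ are $C^2$.

### 6.2 Preliminary estimates

The positive constants $c,C$ do not depend on $m$ or $n$. Let $T$ be a closed ball containing the $1$-neighbourhood of $\Theta$.

**Lemma 1.** Let $\phi_i$ and $\zeta_i$ be random functions on $T$ that are bounded by $L$ and $L$-Lipschitz. Suppose that, for some filtration, $\phi_i$ is predictable and $\epsilon_i$ is adapted, standard normal and independent of the past. Suppose that the $\zeta_i(t)$ are martingale differences for each $t$. Then there is a random variable $\Gamma\ge1$ such that, for all $0\le l<n$ and $t\in T$,
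$$\Big|\sum_{l<i\le n}\epsilon_i\phi_i(t)\Big|\le\Gamma\Big\{\Big(n^{-2}+\sum_{l<i\le n}\phi_i(t)^2\Big)\log2n\Big\}^{1/2},\qquad \Big|\sum_{l<i\le n}\zeta_i(t)\Big|\le\Gamma\sqrt{n\log2n}.$$
Moreover $P(\Gamma>y)\le Ce^{-cy^2}$, with constants depending only on $T$ and $L$.

*Proof.* Fix $l,n,t$. The exponential martingale gives
$$P\Big(\Big|\sum\epsilon_i\phi_i\Big|>u,\ \sum\phi_i^2\le v\Big)\le2e^{-u^2/(2v)}.$$
Split the range of $n^{-2}+\sum\phi_i^2$ into dyadic intervals. The first inequality, with $y$ in place of $\Gamma$, then fails with probability at most $Cn(2n)^{-y^2/4}$. By Azuma's inequality, the second fails with probability at most $2(2n)^{-cy^2}$.

Take a union bound over $l$, over an $n^{-3}$-net of $T$ with at most $Cn^{3d}$ points, and over $n$. Include also the events $|\epsilon_n|>y\sqrt{\log2n}$. For large $y$ the total probability is at most $Ce^{-cy^2}$. Outside this union, moving $t$ to the net changes each left side by at most $Ly\,n^{-2}\sqrt{2\log2n}$, and changes $(n^{-2}+\sum\phi_i^2)^{1/2}$ by at most $Ln^{-5/2}$. So both inequalities hold everywhere with $Cy$ in place of $\Gamma$. ∎

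We apply the lemma to finitely many families, and $\Gamma$ denotes the largest of the resulting variables. For sums involving $\epsilon_i$, the past includes $X_i$ and the randomization that produced it. Put $G_m=\{\Gamma\le\log m\}$, so that $P(G_m^c)\le Ce^{-c\log^2m}$.

Unless stated otherwise, $m$ is large and we work on $G_m$. For quantities with a time index $n\ge m$, the notation $\alpha_n\lesssim\beta_n$ means $\alpha_n\le C(\log n)^C\beta_n$. *With high probability* means with probability tending to one as $m\to\infty$.

Define the log-likelihood ratios
$$\ell_{l,n}(t)=\sum_{l<i\le n}\{\epsilon_i\Delta_t(X_i)-\tfrac12\Delta_t(X_i)^2\},\qquad \ell_n=\ell_{0,n}.$$
Let $\xi_i$ be the conditional law of $X_i$ given the earlier data. Apply Lemma 1 with $\phi_i$ equal to $1$, to $\Delta_t(X_i)$, and to the entries of its first two derivatives in $t$. Take for $\zeta_i$ the conditionally centred versions of $\Delta_t(X_i)^2$ and of the entries of $\mathbf I(\theta,X_i)$. Since
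$$\nabla^2\ell_n(t)=\sum_{i\le n}\{\epsilon_i-\Delta_t(X_i)\}\nabla^2g(t,X_i)-\sum_{i\le n}\mathbf I(t,X_i),$$
we obtain, for all $t\in T$,
$$\ell_{l,n}(t)\le C\Gamma^2\log2n-\tfrac14\sum_{l<i\le n}\Delta_t(X_i)^2, \tag{4}$$
$$\Big|\ell_n(t)+\tfrac12\sum_{i\le n}\int\Delta_t^2\,d\xi_i\Big|\lesssim\sqrt n,\qquad |\nabla\ell_n(\theta)|\lesssim\sqrt n, \tag{5}$$
$$\Big\|\nabla^2\ell_n(t)+\sum_{i\le n}\mathbf I(\theta,\xi_i)\Big\|\le Cn|t-\theta|+C\Gamma\sqrt{n\log2n}. \tag{6}$$
In particular, $\ell_m(t)=-mD(\theta,t)+o(m)$ uniformly on $T$. Also $\|\nabla^2\ell_n\|\le C_1n$ on $T$ for all $n\ge m$, with a constant $C_1$.

By optimality and (B.2), $\det\mathbf I(t,\xi^*(t))\ge\det\mathbf I(t,\xi_0)\ge c$ on $\Theta$. These matrices are bounded, so their eigenvalues are at least $4\lambda$ for some $\lambda>0$. Furthermore, $\mathbf I(t,\xi)$ is Lipschitz in $t$, uniformly in $\xi$.

Let $B\subset\Theta$ be an open ball about $\theta$ of sufficiently small radius $r\le1$, and put
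$$\tau=\inf\{n\ge m:\hat\theta_n\notin B\}.$$
For $i\le\tau$, the eigenvalues of $\mathbf I(\theta,\xi_i)$ are at least $3\lambda$. Hence (6) gives
$$-\nabla^2\ell_n\succeq\lambda nI_d\quad\text{on }B,\qquad m\le n\le\tau. \tag{7}$$
For these $n$, the function $\ell_n$ has a unique maximizer $\tilde\theta_n$ in $B$, and
$$|\tilde\theta_n-\theta|\le\frac{2|\nabla\ell_n(\theta)|}{\lambda n}\lesssim n^{-1/2}. \tag{8}$$
It equals $\hat\theta_n$ when $n<\tau$. The constants so far can be chosen uniformly for $\theta$ in a compact subset of the interior of $\Theta$.

**Lemma 2.** A static size is adequate at $\theta$ if $P_{\theta,m_n}(\tau\le n)\to0$.

*Proof.* As $t\to\theta$, every limit point of $\mathbf I(\theta,\xi^*(t))$ maximizes the determinant over the compact convex set of information matrices at $\theta$. By strict concavity of $\log\det$, it equals $\mathbf I^*$. Together with (8), $m_n/n\to0$ and Lemma 1, this proves the first part of (2).

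The increments of $\nabla\ell_n(\theta)$ are conditionally normal, so for every $u\in\mathbb R^d$,
$$\mathbb E\exp\Big\{\mathrm i\,u^{\mathsf T}\nabla\ell_n(\theta)/\sqrt n+\frac1{2n}\sum_{i\le n}u^{\mathsf T}\mathbf I(\theta,X_i)u\Big\}=1.$$
Bounded convergence gives $\nabla\ell_n(\theta)/\sqrt n\xrightarrow{d}N(0,\mathbf I^*)$. Expanding $\nabla\ell_n(\hat\theta_n)=0$ about $\theta$ and using (6) proves the second part. ∎

By (5) and (B.2), $\ell_m\le-cm$ on $\Theta\setminus B$, so $\hat\theta_m=\tilde\theta_m$. For the restricted algorithm of Section 5, the ball of radius $m^{-1/4}$ about $\hat\theta_m$ thus lies in $B$, and $\tau=\infty$. By (8), that ball contains every $\tilde\theta_n$. The proof of Lemma 2 then gives the claim made there.

### 6.3 Proof of Theorem 1

Fix an interior point $\theta_0$. Take $r$ small enough for Section 6.2 to apply to every $\theta$ in the closed ball $U$ of radius $r/4$ about $\theta_0$. Let $U'$ be the concentric open ball of radius $r/8$.

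Let $F\subset T$ be the closed $\rho$-neighbourhood of $\{t\in\Theta:|t-\theta_0|\ge3r/4\}$. For small $\rho$, compactness and (B.2) give $D\ge2c_0>0$ on $U\times F$. Consider
$$R_n=\int_Fe^{\ell_n(t)}dt\Big/\int_Ue^{\ell_n(t)}dt .$$
This ratio is a function of the data alone. The design probabilities cancel from likelihood ratios, so $R_n$ is the density of $\int_FP_{t,m}\,dt$ with respect to $\int_UP_{t,m}\,dt$ on the first $n$ observations. Here the extension of $g$ defines $P_{t,m}$ for $t\notin\Theta$. Thus $R_n$ is a nonnegative martingale under $\bar P=|U|^{-1}\int_UP_{t,m}\,dt$.

Let $\theta\in U'$. The bound $\|\nabla^2\ell_n\|\le C_1n$ and Jensen's inequality give
$$\int_{|t-t_0|\le n^{-1/2}}e^{\ell_n(t)}dt\ge c\,n^{-d/2}e^{\ell_n(t_0)}\qquad(t_0\in\Theta,\ n\ge m),$$
because the linear Taylor term averages to zero. Taking $n=m$ and $t_0=\theta$, and using (5) on $F$, we get $R_m\le e^{-c_0m}$.

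Suppose that $\tau<\infty$. The ball of radius $\tau^{-1/2}$ about $\hat\theta_\tau$ lies in $F$. Also $U\subset B$, so (7) gives
$$\int_Ue^{\ell_\tau(t)}dt\le C\tau^{-d/2}\exp\big(\max_U\ell_\tau\big)\le C\tau^{-d/2}e^{\ell_\tau(\hat\theta_\tau)}.$$
The powers of $\tau$ cancel, and $R_\tau\ge c_1$ for a constant $c_1>0$. Consequently
$$P_{\theta,m}(\tau<\infty)\le Ce^{-c\log^2m}+P_{\theta,m}(\mathcal A_m),\qquad \mathcal A_m=\Big\{R_m\le e^{-c_0m},\ \sup_{n\ge m}R_n\ge c_1\Big\}.$$

The maximal inequality for nonnegative martingales gives $\bar P(\mathcal A_m)\le e^{-c_0m}/c_1$. Hence $\sum_mP_{\theta,m}(\mathcal A_m)<\infty$ for almost every $\theta\in U'$, and for these $\theta$ we have $P_{\theta,m}(\tau<\infty)\to0$. Lemma 2 and (8) now give both assertions. Countably many balls $U'$ cover the interior of $\Theta$. ∎

### 6.4 Proof of Theorem 2

For $t\in\Theta\setminus B$ and $m\le i\le n$, (4) and (5) give
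$$\ell_i(t)\le-cm+C\Gamma^2\log2n .$$
Since $\ell_i(\theta)=0$ and $\Gamma=O_p(1)$, case (i) follows from Lemma 2. The same bound shows that $\tau>m^2$ on $G_m$.

Now assume (B.3), with $B$ inside the neighbourhood where it holds. After a linear change of parameter, which preserves D-optimality, we may assume that $\mathbf I^*=I_d$. Write $w_j=w_j(\theta)$.

#### A reference sequence that does not depend on $m$

Let $U_1,U_2,\dots$ be independent uniform variables, independent of the errors and the static design points. Cut $[0,1]$ into consecutive intervals of lengths $w_1,\dots,w_k$, and let $J_i^0$ index the interval containing $U_i$.

When $i>m$ and $\hat\theta_{i-1}\in B$, define $J_i$ in the same way from the weights $w_j(\hat\theta_{i-1})$, and realize the PICS draw as $X_i=x_{J_i}(\hat\theta_{i-1})$. For other $i$, put $J_i=J_i^0$.

Let $e_j$ be the coordinate vectors of $\mathbb R^k$. Let $\Phi$ be the $d\times k$ matrix with columns $\sqrt{w_j}f(\theta,x_j(\theta))$, so that $\Phi\Phi^{\mathsf T}=I_d$. Define
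$$p_i=w_{J_i^0}^{-1/2}e_{J_i^0},\qquad E_n=\sum_{i\le n}\epsilon_ip_i,\qquad S_n=\Phi E_n .$$
Put $v_1=0$ and $v_{i+1}=(S_i/i)\mathbf 1\{|S_i|\le i\}$, and define
$$q_i=p_i\otimes v_i,\qquad M_n=\sum_{i\le n}\epsilon_iq_i .$$
We claim that, almost surely,
$$\limsup\frac{|E_n|^2}{2nL_2(n)}\le1,\qquad \frac1{\log n}\sum_{i\le n}q_iq_i^{\mathsf T}\to I_{kd},\qquad \limsup\frac{|M_n|^2}{2\log n\,L_3(n)}\le1. \tag{9}$$

The first statement is the law of the iterated logarithm, since $\mathbb E\,p_ip_i^{\mathsf T}=I_k$. It implies that only finitely many $v_i$ are truncated.

For the second, fix a unit vector $e$ and put $\beta_i=(e^{\mathsf T}S_i)^2/i$. Then $\mathbb E\beta_i=1$ and $0\le\operatorname{Cov}(\beta_i,\beta_l)\le Ci/l$ for $i\le l$. So $\sum_{i\le n}\beta_i/i$ has variance $O(\log n)$. Chebyshev's inequality along $n=\lceil\exp(l^2)\rceil$ and monotonicity show that this sum is almost surely asymptotic to $\log n$. Polarization gives $\sum_{i\le n}v_iv_i^{\mathsf T}/\log n\to I_d$. Finally, $\sum(p_ip_i^{\mathsf T}-I_k)\otimes v_iv_i^{\mathsf T}$ is an $L^2$-bounded martingale, because $\mathbb E|v_i|^4=O(i^{-2})$.

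For the third, each projection $e^{\mathsf T}M_n$ has conditionally normal increments. It can therefore be represented as a Brownian motion evaluated at time $\sum_{i\le n}(e^{\mathsf T}q_i)^2\sim\log n$. Apply the law of the iterated logarithm for $e$ in arbitrarily fine finite nets of the unit sphere.

None of the variables in (9) depends on $m$. Thus any inequality for them that holds almost surely for all large $n$ holds with high probability for all $n\ge m^2$.

#### An expansion of the likelihood on all of $\Theta$

Define $a=a(t)\in\mathbb R^k$ and $b=b(t)\in\mathbb R^{kd}$ by
$$a_j=\sqrt{w_j}\,\Delta_t(x_j(\theta)),\qquad b_j=\sqrt{w_j}\,\nabla_u\Delta_t(x_j(u))\big|_{u=\theta},$$
and put
$$Q_n(t)=a^{\mathsf T}E_n-\frac n2|a|^2+b^{\mathsf T}M_n-\frac{\log n}2|b|^2 .$$

**Lemma 3.** Fix $\eta>0$. With high probability, for all $m^2\le n\le\tau$ and $t\in\Theta$,
$$|\ell_{m,n}(t)-Q_n(t)|\le\frac{n|a|^2}{(\log n)^{1/4}}+\eta|b|^2\log n+\sqrt m, \tag{10}$$
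$$\Big|\sup_B\ell_n-\frac{|S_n|^2}{2n}\Big|\le1. \tag{11}$$
If instead $m$ is fixed, then almost surely on $\{\hat\theta_n\to\theta\}$ both bounds hold for all large $n$, with $\sqrt m$ replaced by a finite random constant.

*Proof.* Let $m\le n\le\tau$. Put $u_i=\hat\theta_{i-1}-\theta$ and $\rho_n=(m/n)^{1/4}$, and note that $m+\sqrt n\le2n\rho_n^2$.

*Step 1: the local maximizer.* By (8), $|u_i|\lesssim i^{-1/2}$ for $m<i\le\tau$. The conditional probability that $J_i\ne J_i^0$ is at most $C|u_i|$. By Lemma 1, the number of these mismatches up to time $n$ is $\lesssim\sqrt n$. It follows that
$$\sum_{i\le n}|f(\theta,X_i)-\Phi p_i|^2\lesssim m+\sqrt n .$$
Lemma 1 now gives $|\nabla\ell_n(\theta)-S_n|\lesssim\rho_n\sqrt n$. It also gives $|S_i|\le C\Gamma\sqrt{i\log2i}$ for all $i$, so $v_{n+1}=S_n/n$.

For $m<i\le\tau$ we have $\|\mathbf I(\theta,\xi_i)-I_d\|\le C|u_i|$. By (6), $\|\nabla^2\ell_n+nI_d\|\lesssim n\rho_n$ on the segment from $\theta$ to $\tilde\theta_n$. Taylor's formula yields
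$$|\tilde\theta_n-\theta-v_{n+1}|\lesssim\rho_nn^{-1/2},\qquad \big|\ell_n(\tilde\theta_n)-|S_n|^2/(2n)\big|\lesssim\rho_n .$$
Since $\rho_n\le n^{-1/8}$ for $n\ge m^2$, this proves (11).

*Step 2: linearization in the design point.* Put $h_i=a^{\mathsf T}p_i+b^{\mathsf T}q_i$ and $r_i=\Delta_t(X_i)-h_i$. Both are uniformly bounded and Lipschitz in $t$, so Lemma 1 applies to them. For $m<i\le\tau$, Step 1 and a Taylor expansion of $u\mapsto\Delta_t(x_j(u))$ give
$$|r_i|\lesssim\rho_ii^{-1/2}+\mathbf 1\{J_i\ne J_i^0\}\,(|a|+i^{-1/2}).$$
Split $(m,n]$ into the blocks $(l,\min(2l,n)]$, with $l=m,2m,4m,\dots$. On each block, using $l^{-1/2}\le\rho_l^2$,
$$\sum r_i^2\lesssim\rho_l^2(1+l|a|^2),\qquad \sum h_i^2\lesssim1+l|a|^2 .$$
Here the logarithmic factors are powers of $\log l$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\Big|\sum\big(\epsilon_ir_i-h_ir_i-\tfrac12r_i^2\big)\Big|\lesssim\rho_l(1+l|a|^2).$$
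The sum of these bounds over the blocks is at most $C(\log m)^C+C(\log n)^C\rho_nn|a|^2$.

The terms $\epsilon_ih_i-h_i^2/2$ with $i\le m$ have a sum of absolute value at most $C(\log m)^C(1+m|a|^2)$, by Lemma 1 and the bound on $S_i$. Hence, for $n\ge m^2$,
$$\Big|\ell_{m,n}(t)-\sum_{i\le n}\big(\epsilon_ih_i-\tfrac12h_i^2\big)\Big|\le C(\log m)^C+C(\log n)^Cn^{7/8}|a|^2 .$$

*Step 3: the linearized likelihood.* We have $\sum_{i\le n}\epsilon_ih_i=a^{\mathsf T}E_n+b^{\mathsf T}M_n$. Almost surely, $\sum_{i\le n}p_ip_i^{\mathsf T}=nI_k+O(\sqrt{nL_2(n)})$, and $\sum q_iq_i^{\mathsf T}$ is given by (9). The cross term in $\sum h_i^2$ is at most
$$C|a||b|\sum_{i\le n}|v_i|=O\big(|a||b|\sqrt{nL_2(n)}\big)\le(\log n)^{-1/3}\big(n|a|^2+|b|^2\log n\big)$$
for large $n$. This proves (10).

Finally, fix $m$ and a path on which $\hat\theta_n\to\theta$, $\Gamma<\infty$ and the almost sure statements above hold. By (6), we can choose a large $l_0\ge m$ with $\Gamma\le\log l_0$ such that $\hat\theta_n\in B$ and the inequality in (7) holds for all $n\ge l_0$. Steps 1–3 are pathwise and use no other property of the initial design points. They therefore apply with $l_0$ in place of $m$. The remaining term $\ell_{m,l_0}$ is bounded on $\Theta$. ∎

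#### Proof of cases (ii) and (iii)

Let $j=2$ in case (ii) and $j=3$ in case (iii). Choose $K'$ with $\limsup L_j(n)/m_n<K'<K(\theta)$, take $\eta$ small, and write $m=m_n$. We show that, with high probability, no $t\notin B$ maximizes $\ell_i$ at any time $m^2\le i\le\min(n,\tau)$. Since $\tau>m^2$, this gives $\tau>n$, and Lemma 2 applies.

The compact set $\{t\in\Theta\setminus B:D(\theta,t)\le K'\}$ contains no alias, so $|a|\ge c$ on it. By (5), (9) and (10), $\ell_i<0$ there.

For every other $t\notin B$, we have $\ell_m(t)\le-K'm+o(m)$. Maximizing the upper bound in (10) over all vectors $a$ and $b$, and using (9), gives
$$\ell_i(t)\le-K'm+o(m)+\frac{|E_i|^2}{2i}+(1+4\eta)L_3(i).$$
Here the first error term in (10) costs only $O\{L_2(i)/(\log i)^{1/4}\}=o(1)$.

In case (ii), $|E_i|^2/(2i)\le(1+\eta)L_2(n)$, so $\ell_i(t)<0$.

In case (iii), $\Phi$ is square and hence orthogonal, so $|E_i|=|S_i|$. By (11),
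$$\ell_i(t)-\sup_B\ell_i\le-K'm+o(m)+(1+4\eta)L_3(n)<0 .$$
This completes the proof. ∎

### 6.5 Proof of Theorem 3

#### Properties of the models

We first show that $\partial_tg=1$ when $t=x$ and $|\partial_tg|<1$ otherwise. This holds for $\tanh(t-x)$, and it is preserved by convex combinations with weights depending on $x$. It is therefore enough to check $g_0$ and $g_1$ where they are used.

- If $|x|\le2$, then $g_0=\tanh(t-x)$ for $t\le10$. For $t\ge10$, we have $|\partial_tg_0|\le\operatorname{sech}^28+\frac12+C\kappa$, and we choose $\kappa$ to make this less than $1$.
- If $|x-40|\le2$, then $g_1=\tanh(t-x)$ for $t\ge30$. For $t\le30$, we have $|\partial_tg_1|\le\frac14+\operatorname{sech}^28<1$.

So the optimal designs at $t$ are exactly those concentrated on $\{x=t\}$, and they have information $1$. The uniform $\xi_0$ satisfies (B.2), by continuity and because $g=\tanh(t-20)$ at $x=20$.

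From now on $\theta=0$. At $x=0$,
$$\Delta_t=\{1-\chi(t-10)\}\tanh t+\kappa\chi(t-10)\{e^{-1/s^4}+\omega(s,0,z)\}.$$
If $\chi(t-10)=0$, this vanishes only for $t=0$. If $\chi(t-10)>0$ and $s\ne0$, it is nonconstant in $z$ in Model 1, and it has positive $\nu$-mean in Models 2 and 3. Thus $40$ is the only alias. For $|x|\le1$ and $|s|\le1$,
$$\Delta_{40+s}(x,z)=\kappa\{e^{-1/s^4}+\omega(s,x,z)\}. \tag{12}$$
In all three models we write $S_n=\sum_{i\le n}\epsilon_i$. For Models 2 and 3 this agrees with Section 6.4.

#### The estimate leaves $B$

Fix $\delta>0$, and let $N$ be the least integer with $L_j(N)\ge(1+\delta)A_jKm$. We prove that
$$P_{0,m}(\tau\le N)\to1. \tag{13}$$

*Models 2 and 3.* In Model 2, let $S_n'=\sum_{i\le n}Z_i\epsilon_i$, where $Z_i=\pm1$ is the value of $z$ indexed by $J_i^0$. Then $|E_n|^2=S_n^2+S_n'^2$. By (12), at $t=40+s$,
$$a^{\mathsf T}E_n=\kappa\big(e^{-1/s^4}S_n+sS_n'\big),\qquad |a|^2=\kappa^2\big(e^{-2/s^4}+s^2\big),\qquad b=0.$$
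Put $s_n=S_n'/(\kappa n)$ and $H_n=S_n'^2/(2n)$.

In Model 3, $a=\kappa e^{-1/s^4}$ and $b=\kappa s$. Put $s_n=M_n/(\kappa\log n)$ and $H_n=M_n^2/(2\log n)$.

In both cases, (9) gives $|s_n|\le(\log n)^{-1/3}$ for large $n$, and hence $e^{-1/s_n^4}\le1/n$. Fix a small $\eta>0$. By Lemma 3, (5) and continuity of $D$, with high probability
$$\ell_n(40+s_n)-\sup_B\ell_n\ge(1-2\eta)H_n-\frac{S_n^2}{2n}-(K+\eta)m\qquad(m^2\le n\le\tau). \tag{14}$$
We claim that, with high probability, some $n\in[m^2,N]$ satisfies
$$H_n\ge(1-2\eta)L_j(N),\qquad \frac{S_n^2}{2n}\le2\eta L_j(N). \tag{15}$$
At such an $n$, the right side of (14) is at least $\{(1-6\eta)(1+\delta)K-K-\eta\}m>0$. This excludes $\tau>N$ and proves (13).

To prove the claim, represent $S_n'$ in Model 2, or $M_n$ in Model 3, as $W(V_n)$ for a Brownian motion $W$. Here $V_n=n$ in Model 2 and $V_n=\sum_{i\le n}v_i^2\sim\log n$ in Model 3. In both cases the increments of $V_n$ are at most $1$. We use the following consequence of the theorem of Darling and Erdős (1956):
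$$\frac1{\log\log y}\,\max_{l\in\mathbb N,\ 1\le l\le y}\frac{W(l)^2}{2l}\xrightarrow{p}1\qquad(y\to\infty).$$
Take $y=\sqrt N$ in Model 2 and $y=\frac13\log N$ in Model 3. Then $\log\log y\sim L_j(N)$, which is of order $m$. The maximum over $l\le m^2$ is $o_p(m)$, so with high probability the maximizing $l$ exceeds $m^2$.

With high probability, the first $n$ with $V_n\ge l$ then lies in $[m^2,\sqrt N]$, and it satisfies $V_n\le l+1$. The oscillation of $W$ on $[l,l+1]$ is almost surely $o(\sqrt l)$. Therefore the stopping time
$$\sigma=\lfloor\sqrt N\rfloor\wedge\inf\{n\ge m^2:H_n\ge(1-\eta)L_j(N)\}$$
satisfies $H_\sigma\ge(1-\eta)L_j(N)$ with high probability.

In Model 2, (9) gives $H_\sigma+S_\sigma^2/(2\sigma)\le(1+\eta)L_2(N)$ with high probability. So (15) holds at $n=\sigma$.

In Model 3, we wait until $\sigma'=\lceil\sigma\log\sigma\rceil\le N$. By (9), $S_\sigma^2/\sigma'=o_p(1)$. Given the past $\mathcal F_\sigma$, the increment $S_{\sigma'}-S_\sigma$ is $N(0,\sigma'-\sigma)$. Thus $S_{\sigma'}^2/\sigma'=O_p(1)$. On the other hand,
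$$\mathbb E\{(M_{\sigma'}-M_\sigma)^2\mid\mathcal F_\sigma\}\le\sum_{i=\sigma}^{\sigma'-1}\frac{S_\sigma^2+i-\sigma}{i^2}\le\frac{2S_\sigma^2}{\sigma}+1+\log\frac{\sigma'}\sigma=o_p(\log\sigma).$$
Since $\log\sigma'\sim\log\sigma$, we get $\sqrt{H_{\sigma'}}=(1+o(1))\sqrt{H_\sigma}+o_p(1)$. So (15) holds with high probability at $n=\sigma'$.

*Model 1.* The second coordinates $Z_i$ of the points $X_i$, $i>m$, are independent and uniform on $[0,2\pi]$, and they are independent of the errors. Let $R=\lceil(N/\log N)^{1/14}\rceil$. For integers $R<l\le2R$, put
$$\gamma_l=\sqrt{\frac2{N-m}}\sum_{m<i\le N}\epsilon_i\cos(lZ_i),\qquad \mu_l=\kappa l^{-7}\sqrt{\frac{N-m}2}.$$
Then $2^{-8}\kappa\sqrt{\log N}\le\mu_l\le\kappa\sqrt{\log N}$.

Given the $Z_i$, the vector $\gamma$ is centred normal with some covariance $\Sigma$. Orthogonality of the cosines gives $\mathbb E\|\Sigma-I\|_F^2\le4R^2/(N-m)\to0$, in the Frobenius norm. Write $\gamma=\Sigma^{1/2}\gamma'$ with $\gamma'$ standard normal and independent of the $Z_i$. Then
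$$\mathbb E|\gamma-\gamma'|^2=\mathbb E\|\Sigma^{1/2}-I\|_F^2\le\mathbb E\|\Sigma-I\|_F^2\to0 .$$
Hence $\max_l\gamma_l=(1+o_p(1))\sqrt{2\log R}$, which exceeds $\frac13\sqrt{\log N}$ with high probability.

On $\{\tau>N\}$, (12) gives $\ell_{m,N}(40+1/l)\ge\mu_l\gamma_l-\mu_l^2-o_p(1)$, uniformly in $l$. Since $\kappa\le1/6$, for the maximizing $l$ this is at least $2^{-11}\kappa\log N\ge2Km$ with high probability. Also $\ell_m(40+1/l)=-Km+o(m)$.

However, on $\{\tau>N\}$ the bound (7) gives $\sup_B\ell_N\le\ell_N'(0)^2/(2\lambda N)$. This is $O_p(1)$, because $\mathbb E\,\ell_N'(0)^2\le N$. So $\{\tau>N\}$ has probability tending to zero, and (13) holds.

#### The estimate never returns

We show that, with high probability, $|\hat\theta_n-40|\le1$ for all $n\ge\tau$ and $\hat\theta_n$ converges. We work on $G_m\cap\{\tau<\infty\}$. We may also assume that no $\epsilon_i$ is zero and that
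$$\max_{i\le n}S_i^2\le3nL_2(n),\qquad \sum_{\sqrt n<i\le n}\frac{\epsilon_i^2}{i}\ge\frac13\log n\qquad(n\ge m^2). \tag{16}$$
These bounds hold with high probability, by the law of the iterated logarithm and the almost sure convergence of $\sum(\epsilon_i^2-1)/i$.

The compact set $\Theta'=\{t\in\Theta\setminus B:|t-40|\ge1/2\}$ contains no alias. By (B.2), (8) and continuity, $\int\Delta_t^2\,d\xi_i\ge c$ for $t\in\Theta'$ and $i\le\tau$. Thus (5) gives $\ell_\tau\le-c\tau$ on $\Theta'$, and (4) gives
$$\ell_n<0\quad\text{on }\Theta',\qquad \tau\le n\le\tau^2. \tag{17}$$
In particular, $|\hat\theta_\tau-40|<1/2$.

We proceed by induction. Let $n>\tau$, and suppose that $x_i:=\hat\theta_{i-1}\in[39,41]$ for $\tau<i\le n$. For these $i$ we have $\Delta_t(X_i)=g_1(t,x_i)$.

The $i$th term of the log-likelihood ratio vanishes at $t=x_i$ and has derivative $\epsilon_i$ there. Hence $\ell_i(x_i)=\max_\Theta\ell_{i-1}$ and $\ell_i'(x_i)=\epsilon_i$. The point $x_i+\epsilon_i/(C_1i)$ lies in $\Theta$, because $|\epsilon_i|\lesssim1$. Evaluating $\ell_i$ there, using $|\ell_i''|\le C_1i$ and summing, we obtain
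$$\max_\Theta\ell_l\ge\max_\Theta\ell_\tau+\sum_{\tau<i\le l}\frac{\epsilon_i^2}{2C_1i}\qquad(\tau<l\le n). \tag{18}$$

This excludes two ranges for $\hat\theta_n$.

- For $t\le10$, we have $g_1=0$. So $\ell_n(t)=\ell_\tau(t)<\max_\Theta\ell_n$.
- For $10\le t\le20$, (17) applies when $n\le\tau^2$. Suppose that $n>\tau^2$. In this range $g_1$ does not depend on $x$, so (16)–(18) give
$$\ell_n(t)\le\frac{(S_n-S_\tau)^2}{2(n-\tau)}\le CL_2(n)<\frac{\log n}{6C_1}\le\max_\Theta\ell_n .$$

Therefore $\hat\theta_n>20$. If $n\le2\tau$, then (17) gives $|\hat\theta_n-40|<1/2$.

Suppose that $n>2\tau$. For $t\in[20,50]$ we have $|g_1(t,x_i)|\ge|\tanh(t-x_i)|\ge c|t-x_i|$. By (18), $\ell_{\tau,l}(\hat\theta_l)\ge0$. So (4) yields
$$\sum_{\tau<i\le l}(\hat\theta_l-x_i)^2\le C\log^3l\qquad(\tau<l\le n).$$
Let $2\tau\le l\le l'\le\min(2l,n)$. Comparing these sums over their common indices gives
$$(l-\tau)(\hat\theta_{l'}-\hat\theta_l)^2\le2\sum_{\tau<i\le l}\big\{(\hat\theta_l-x_i)^2+(\hat\theta_{l'}-x_i)^2\big\}\le C\log^3l .$$
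Thus $|\hat\theta_{l'}-\hat\theta_l|\le Cl^{-1/2}\log^{3/2}l$. Summing over dyadic blocks,
$$|\hat\theta_n-\hat\theta_{2\tau}|\le C\tau^{-1/2}\log^{3/2}\tau<\tfrac12 .$$
This completes the induction. The same estimate shows that $(\hat\theta_n)$ is a Cauchy sequence.

#### Proof of (a)–(d)

For (a), choose $\delta$ so small that $n\ge N$ for $m=m_n$ and all large $n$. Then combine (13) with the preceding step.

For (b), on the event just studied and for $\tau<i\le n$, we have $\mathbf I(0,X_i)=0$ and $\mathbf I(\hat\theta_n,X_i)=\operatorname{sech}^4(\hat\theta_n-\hat\theta_{i-1})$. Both limits follow from the convergence of $\hat\theta_n$.

For (c), fix $\eta<1/6$. The sequences in (15) do not depend on $m$, so (15) implies
$$\limsup_{n\to\infty}\Big\{(1-2\eta)H_n-\frac{S_n^2}{2n}\Big\}=\infty\quad\text{almost surely}.$$
Now fix any $m\ge1$. Almost surely on $\{\hat\theta_n\to0\}$, the last assertion of Lemma 3 gives the inequality in (14) for all large $n$, with a finite random constant in place of $(K+\eta)m$. Then $\hat\theta_n\notin B$ infinitely often, which is a contradiction. So this event has probability zero.

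For (d), take $m$ large. There is an $l\ge m$ for which the event $\mathcal A=\{|\hat\theta_n-40|\le1\text{ for all }n\ge l\}$ has positive $P_{0,m}$-probability. Let $t\in[-10,10]$. As long as the estimate stays in $[39,41]$ from time $l$ onward, the new observations have mean zero under both $t$ and $0$, so $\ell_n(t)=\ell_l(t)$. Changing measure at time $n$ and letting $n\to\infty$ gives
$$P_{t,m}(\mathcal A)=\mathbb E_{0,m}\big[e^{\ell_l(t)}\mathbf 1_{\mathcal A}\big]>0 .$$
On $\mathcal A$ the estimate does not converge to $t$. ∎
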